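# The Sample Complexity of Efficiently PAC-learning Probabilistic Deterministic Finite State Automata

Claude

*Autonomous unpublished manuscript*

## Abstract

Clark and Thollard proved that probabilistic deterministic finite state automata (PDFAs) can be learned to Kullback-Leibler divergence $\varepsilon$ from a sample polynomial in $1/\varepsilon$, the number of states $n$, the number of symbols $k$, the inverse distinguishability $1/\mu$ and an expected length bound $L$. We determine the exponents of this polynomial. A polynomial-time algorithm needs only
$$\tilde O\!\left(\frac{nk}{\varepsilon\mu^2}\,\min\{L,\,1/\mu\}\right)$$
strings. If learning parity with noise is hard, no polynomial-time algorithm improves any exponent, even if it may return an arbitrary efficiently evaluable hypothesis. In particular, the dependence on $L$ can be made polylogarithmic, and the exact price is a third power of $1/\mu$.

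**Keywords:** Grammatical inference, PAC-learnability, finite state automata, computational sample complexity.

## 1. Introduction

PDFAs are a basic model for distributions over strings, with uses in language modelling and in reinforcement learning with hidden state. Since the state is a function of the symbols already produced, one can try to reconstruct the automaton by comparing what follows different prefixes. Clark and Thollard (2004) showed that this works for automata with cycles, with error measured by the Kullback-Leibler divergence (KLD). Their Equations 3–8 and Section 6.3 give the sample size
$$\tilde O\!\left(\frac{n^5k^3L^5}{\varepsilon^2}\max\left\{\frac1{\mu^2},\frac{k^2L^4}{\varepsilon^4}\right\}\right).$$
Throughout, $\tilde O$ hides powers of the logarithms of all the parameters.

This paper asks how much data an efficient learner really needs. Under the same assumptions we obtain a PDFA hypothesis from $\tilde O(nkL/(\varepsilon\mu^2))$ strings, and a more general hypothesis from $\tilde O(nk/(\varepsilon\mu^3))$ strings. We then prove, under a standard cryptographic assumption, that the smaller of these bounds has optimal exponents.

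### 1.1 Learning Paradigm

We use learning with an evaluator, as defined by Kearns et al. (1994). The class $\mathcal C(n,k,L,\mu)$ of targets is that of Clark and Thollard, and is defined in Section 2.

**Definition 1 (Efficient learner)** *A learner receives $n,k,L,\mu,\varepsilon,\delta$ and independent strings from a target $P\in\mathcal C(n,k,L,\mu)$. With probability at least $1-\delta$ it must return a program computing a distribution $H$ with $D_{KL}(P\|H)\le\varepsilon$. It is efficient if it and the program run in time polynomial in $n,k,L,1/\mu,1/\varepsilon,1/\delta$ and the length of their input.*

### 1.2 Negative Results

Kearns et al. (1994) encoded noisy parity functions in PDFAs, which explains why a distinguishability parameter is needed. Balle et al. (2013) showed that algorithms restricted to their $L_\infty$-queries, with reasonable tolerance, need $\Omega(\mu^{-1+c})$ queries for every $c>0$. Neither result identifies the number of strings needed by an arbitrary efficient learner. The study of that quantity, the computational sample complexity, goes back to Decatur et al. (1999).

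Our lower bound uses the decision form of learning parity with noise (LPN); see Blum et al. (1993).

**Assumption 2 (LPN)** *Let $z$ be uniform in $\{0,1\}^\kappa$. An example is a pair $(\alpha,\langle\alpha,z\rangle\oplus e)$, where $\alpha$ is uniform in $\{0,1\}^\kappa$ and $e$ is an independent bit equal to $1$ with probability $1/4$. Polynomial-size circuits distinguish polynomially many examples from uniformly random pairs only with advantage $o(1)$ as $\kappa\to\infty$.*

Clark and Thollard also gave a counter-example to justify the parameter $L$. It concerns PDFA hypotheses, and its distinguishability tends to zero as $L$ grows, so it is consistent with our results.

### 1.3 Positive Results

Ron et al. (1998) learned distinguishable acyclic automata, and Clark and Thollard removed acyclicity. Castro and Gavaldà (2008) and Balle et al. (2013) gave adaptive versions with better sample bounds, and the latter also studied a weaker, prefix-based distinguishability. Gavaldà et al. (2006), Balle et al. (2014) and Baumgartner and Verwer (2026) give incremental and streaming algorithms.

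Palmer and Goldberg (2007) removed $L$ when error is measured in variation distance. For the KLD, Palmer and Goldberg (2006) replaced $L$ by the bit length of the target's probabilities, but without polynomial running time. As far as we know, no earlier efficient KLD guarantee for this class is nearly linear in $nk/\varepsilon$, is polylogarithmic in $L$, or has a matching lower bound.

Several of our tools are borrowed. The graph is built by incremental state merging, as in the papers above, and we analyse this as a mistake-bounded procedure. To model strings that leave the graph we use dictionary parsing (Ziv and Lempel, 1977), the halving algorithm (see Littlestone, 1988), switching mixtures (Herbster and Warmuth, 1998) and the averaging of sequential predictors (see Yang and Barron, 1999). The lower bound combines the parity automata of Kearns et al. with masking (Ishai et al., 2003) and with the simulation of noisy leakage by erasures (Duc et al., 2014).

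Section 2 fixes notation and Section 3 describes the algorithm. The theorems are stated in Section 4. The upper bound is proved in Sections 4–6 and the lower bound in Appendix A.

## 2. Preliminaries

### 2.1 Languages

Let $\Sigma$ be a finite alphabet of *letters* and $\zeta\notin\Sigma$ an end marker. The *symbols* are the elements of $\Gamma=\Sigma\cup\{\zeta\}$, and $k=|\Gamma|\ge2$. We always write strings with their end marker, so a *string* is an element of $\Sigma^*\zeta$. For distributions on a countable set,
$$D_{KL}(P\|H)=\sum_sP(s)\ln\frac{P(s)}{H(s)},\qquad L_\infty(P,H)=\max_s|P(s)-H(s)|.$$

### 2.2 PDFA

A PDFA has a finite set of states $Q$, an initial state $q_0$, a transition function $\tau:Q\times\Sigma\to Q$, and a distribution $\gamma(q,\cdot)$ on $\Gamma$ for each state $q$. In state $q$ it emits a symbol $x\sim\gamma(q,\cdot)$. It halts if $x=\zeta$, and otherwise moves to $\tau(q,x)$. We write $P_q$ for the distribution of the string generated from $q$, and $P=P_{q_0}$.

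**Definition 3** *For $L\ge1$ and $0<\mu\le1$, the class $\mathcal C(n,k,L,\mu)$ consists of the PDFAs on $k$ symbols with at most $n$ states in which the expected number of letters generated from any state is at most $L$, and $L_\infty(P_q,P_{q'})\ge\mu$ whenever $q\ne q'$.*

We put $T=\lceil L\rceil+1\ge2$. This bounds the expected number of symbols generated from any state.

## 3. Algorithm

The algorithm has two versions, (a) and (b). They differ in the sample size and in the treatment of strings that leave the graph. Let $0<\varepsilon,\delta\le1$, let $\ell=\ln(2nkT/(\varepsilon\mu\delta))$, and let $c_0$ be a sufficiently large absolute constant. Set
$$N=\left\lceil\frac{c_0nkT\ell^2}{\varepsilon\mu^2}\right\rceil\ \text{ in (a)},\qquad N=\left\lceil\frac{c_0nk\ell^3}{\varepsilon\mu^3}\right\rceil\ \text{ in (b)},$$
$$\Lambda=\left\lceil\ln\frac{16nkNT}{\delta}\right\rceil,\qquad m_0=\left\lceil\frac{50\Lambda}{\mu^2}\right\rceil,\qquad \bar p=\frac{2nkm_0}{N},\qquad r=\left\lceil\log_2\frac2\delta\right\rceil .$$
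Then $\Lambda=O(\ell+\ln c_0)$ and $N\ge m_0$.

We maintain a rooted graph whose edges are labelled by letters, with at most one edge per letter leaving each node. A *candidate* is a pair $(u,\sigma)$ for which node $u$ has no edge labelled $\sigma$. A string is read by following edges from the root. It *exits* at the candidate $(u,\sigma)$ if it reads $\sigma$ at $u$. The symbols up to and including this $\sigma$ form its *head*, and the remaining string is its *tail*. A string that does not exit is all head.

**Building the Graph** Start with the root alone, and attach to it a multiset of $m_0$ sample strings. Read $N$ further strings one at a time. When a string exits, add its tail to a multiset belonging to that candidate. These multisets are never reset.

When the multiset of $(u,\sigma)$ reaches size $m_0$, compare its empirical distribution with those attached to the nodes. If some node $v$ is within $\mu/2$ in $L_\infty$, add a $\sigma$-edge from $u$ to $v$. Otherwise add a $\sigma$-edge to a new node, which keeps the multiset. If the number of nodes exceeds $n$, stop and return any one-state PDFA. Call the final graph $G$.

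**Estimating Probabilities** Draw $N$ new strings. For each node $u$, keep the first $NT$ head symbols read at $u$, or all of them if there are fewer. Suppose $c_u$ symbols are kept, of which $c_{u,x}$ equal $x$. Put
$$\hat\gamma(u,x)=\frac{c_{u,x}+3\Lambda}{c_u+3k\Lambda}.$$

**Completing the Hypothesis** The hypothesis $H$ follows $G$, emitting symbols according to $\hat\gamma$. If it exits, it draws the tail from a distribution $U$. In version (a), $U$ emits uniform symbols until it emits $\zeta$. This takes one extra state, so $H$ is a PDFA.

The rest of this section constructs $U$ for version (b).

**The Guesser** Let the dictionary $\mathcal D$ be the set of nonempty suffixes, of at most $n$ symbols, of the $N$ strings just drawn. Thus $|\mathcal D|\le nN$, and $\mathcal D$ is closed under taking nonempty suffixes.

The guesser keeps a word $w$, which is empty at the start of every tail. The members of $\mathcal D$ that begin with $w$ are *alive*. The guess is their most common next symbol, with ties broken in a fixed way. On reading $x$, the guesser replaces $w$ by $wx$ if some alive member continues with $x$. Otherwise it *restarts* by making $w$ empty.

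**The Recorders** For each $a\in\Gamma$ there is a recorder. It holds a list, initially empty, and a flag, initially down. On reading $x$ it acts as follows.

- If the flag is up and $x\ne a$, it appends $x$ to the list and lowers the flag.
- Otherwise, if the guesser was wrong about $x$, it raises the flag.

A list with $C$ entries, $C_x$ of them equal to $x$, defines a distribution on $\Gamma\setminus\{a\}$:
$$\tilde\varphi(x)=\Big(1-\frac1T\Big)\frac{C_x+1}{C+k-1}+\frac1{T(k-1)}.\tag{1}$$

**The Tail Model** Draw $N$ new *training* strings, and feed the tails of those that exit $G$ to the guesser and the recorders. The recorders are not reset between tails. For $0\le i<N$, let $U_i$ be the distribution generated as follows.

1. Choose uniformly a symbol $a$, a number $\beta\in\{\frac1{T+2},\dots,\frac{T+1}{T+2}\}$, and a mode, either *guess* or *count*. Take a copy of recorder $a$ as it stood after $i$ training strings.
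2. In guess mode, emit the guess with probability $1-1/T$, and a uniform symbol otherwise. In count mode, emit $a$ with probability $\beta$, and a symbol drawn from $\tilde\varphi$ otherwise.
3. Halt if the symbol is $\zeta$. Otherwise update the guesser and the copied recorder, change mode with probability $1/T$, and return to step 2.

This process halts with probability one. Put $\bar U=\frac1N\sum_{i<N}U_i$. Carry out the training $r$ times independently, with the same $G$ and $\mathcal D$. The tail model $U$ is the average of the $r$ resulting distributions $\bar U$.

## 4. Analysis of the Algorithm

Our main result is the following.

**Theorem 4** *For every target in $\mathcal C(n,k,L,\mu)$, both versions of the algorithm are efficient, and with probability at least $1-\delta$ they return $H$ with $D_{KL}(P\|H)\le\varepsilon$.*

*(a) Version (a) uses $O\big(nkL\ell^2/(\varepsilon\mu^2)\big)$ strings and returns a PDFA with at most $n+1$ states.*

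*(b) Version (b) uses $O\big(nk\ell^4/(\varepsilon\mu^3)\big)$ strings.*

It is complemented by a lower bound.

**Theorem 5** *Assume LPN. Let $n,k,L,1/\mu,1/\varepsilon$ be positive integer functions of $\kappa$, bounded by a polynomial in $\kappa$, with $k\ge4$ and $n,L,1/\mu\ge\kappa^5$. Consider an algorithm that obeys the time bounds of Definition 1 and uses at most*
$$\frac1{\kappa^{14}}\cdot\frac{nk}{\varepsilon\mu^2}\min\{L,1/\mu\}$$
*strings. For all large $\kappa$ there is a target in $\mathcal C(n,k,L,\mu)$ on which it achieves $D_{KL}(P\|H)\le\varepsilon$ with probability less than $1/2$.*

Since $\kappa$ can be an arbitrarily small power of the other parameters, the two theorems determine the possible exponents.

**Corollary 6** *Assume LPN, fix $\delta=1/2$, and let $a,b,c,u,v\ge0$. There is an efficient learner using $\tilde O(n^ak^bL^c\mu^{-u}\varepsilon^{-v})$ strings if and only if*
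$$a\ge1,\qquad b\ge1,\qquad v\ge1,\qquad u\ge2,\qquad c+u\ge3 .$$

**Proof** Under these inequalities $\min\{L,1/\mu\}\le L^c\mu^{2-u}$, so Theorem 4 gives sufficiency. For necessity, apply Theorem 5 with one of $n,k,1/\varepsilon,1/\mu$ equal to $\kappa^w$ and all the other parameters equal to $\kappa^5$. Taking the constant $w$ large gives the first four inequalities. Taking $L=1/\mu=\kappa^w$ instead gives the fifth. ■

The proof of Theorem 4 has four steps.

- We split the KLD into a contribution from heads and a contribution from tails.
- We define a good sample, on which the graph is correct and exits are rare, and show that heads then contribute $\tilde O(nk/N)$.
- We show that the tails cost about $L$ per exit in version (a), and about $1/\mu$ per exit in version (b).
- We show that the sample is good with high probability.

| Symbol | Meaning |
|---|---|
| $p$ | Probability that a string exits $G$ |
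| $w_u$ | Expected number of head symbols read at node $u$ |
| $W(q)$ | Expected number of visits to state $q$ |
| $\Delta(U)$ | Contribution of the tails to the KLD |
| $S$ | Number of segments in a tail (Section 4.4) |
| $h$ | $2\log_2(nN)+2$, a bound on the wrong guesses in a segment |

Table 1: Notation used in the analysis.

### 4.1 Weights of States

The weight $W(q)$ is the sum of the prefix probabilities of the words $x\in\Sigma^*$ that lead from $q_0$ to $q$.

Call $q$ *peaked* if some string has $P_q$-probability at least $\mu$, and *diffuse* otherwise. Two diffuse states would be less than $\mu$ apart in $L_\infty$, so **at most one state is diffuse**.

For each peaked $q$, let $s_q$ be a shortest string among those maximising $P_q$. Deleting a cycle cannot lower the probability of a string, so $s_q$ has at most $n$ symbols. We call $q$ *covered* if $s_q\in\mathcal D$. The strings $xs_q$, for $x$ leading to $q$, are distinct. Hence
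$$P(\text{the string ends with }s_q)\ge W(q)P_q(s_q)\ge\mu W(q).\tag{2}$$

### 4.2 Probably Correct

The root *represents* $q_0$. If $u$ represents $q$, then the candidate $(u,\sigma)$, and any node created from it, represents $\tau(q,\sigma)$.

**Definition 7 (Good sample)** *The strings used to build $G$ and estimate $\hat\gamma$ are good if the following hold.*

- *(G1) Every multiset that reaches size $m_0$ has empirical distribution within $\mu/5$ of $P_q$ in $L_\infty$, where $q$ is the state represented.*
- *(G2) $p\le\bar p$.*
- *(G3) For every node $u$, representing $q$, we have $c_u\ge Nw_u/2>0$, and for every symbol $x$,*
$$|c_{u,x}-c_u\gamma(q,x)|\le\sqrt{2c_u\gamma(q,x)\Lambda}+\Lambda .$$
- *(G4) Every peaked state with $W(q)\ge\Lambda/(\mu N)$ is covered.*

Under (G1), multisets representing the same state are at most $2\mu/5$ apart. Multisets representing different states are at least $3\mu/5$ apart. By induction, the nodes represent distinct states and every edge agrees with $\tau$. We therefore identify nodes with states.

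Until Section 6 we fix a good sample. Let $\pi_q$ be the probability that a string exits $G$ by a transition into state $q$, so that $p=\sum_q\pi_q$. Splitting $\ln(P(s)/H(s))$ at the end of the head and taking expectations gives
$$D_{KL}(P\|H)=\sum_uw_uD_{KL}\big(\gamma(u,\cdot)\|\hat\gamma(u,\cdot)\big)+\Delta(U),\qquad\Delta(U)=\sum_q\pi_qD_{KL}(P_q\|U).\tag{3}$$
The functional $\Delta$ is nonnegative and convex.

### 4.3 Close Transition Probabilities

**Lemma 8** *The sum over nodes in (3) is at most $64nk\Lambda/N$.*

**Proof** Fix $u$, and write $A_x=c_u\gamma(u,x)$ and $B_x=c_{u,x}+3\Lambda$. From (G3) and $\sqrt{2A_x\Lambda}\le A_x/2+\Lambda$ we get
$$B_x\ge A_x/2+\Lambda,\qquad(A_x-B_x)^2\le\big(\sqrt{2A_x\Lambda}+4\Lambda\big)^2\le4A_x\Lambda+32\Lambda^2\le32\Lambda B_x .$$
Two applications of $\ln y\le y-1$ now give
$$c_uD_{KL}\big(\gamma(u,\cdot)\|\hat\gamma(u,\cdot)\big)\le\sum_x\Big(A_x\ln\frac{A_x}{B_x}-A_x+B_x\Big)\le\sum_x\frac{(A_x-B_x)^2}{B_x}\le32k\Lambda .$$
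Finally $w_u/c_u\le2/N$, and there are at most $n$ nodes. ■

### 4.4 Few Wrong Guesses

For the analysis only, we cut a tail into pieces from left to right. Each piece depends on the target state $q$ at which it begins.

- If $q$ is diffuse, the piece is one symbol, called *free*.
- If $q$ is peaked and covered, the piece is a *segment*. It runs until $s_q$ is completed, or up to and including the first symbol that departs from $s_q$.
- If $q$ is peaked and uncovered, the piece is a segment of one symbol.

The past determines whether the next symbol is free. Let $S$ be the number of segments in the tail of a new string, with $S=0$ if the string does not exit.

**Lemma 9** *We have $\mathbb ES\le2\bar p/\mu$. In each segment the guesser is wrong at most $h$ times.*

**Proof** A segment begun at a covered state ends the string with conditional probability at least $\mu$. A tail ends only once, so the expected number of these segments is at most $p/\mu$. The expected number of other segments is at most the total weight of the uncovered peaked states. By (G4) this is at most $n\Lambda/(\mu N)\le\bar p/\mu$.

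A wrong guess either causes a restart or at least halves the alive set. So there are at most $\log_2|\mathcal D|+1$ wrong guesses from one restart to the next.

Suppose a symbol other than the last one of a segment causes a restart. The unread part of $s_q$ belongs to $\mathcal D$, and it stays alive until the last symbol of the segment is read. A segment therefore meets at most two periods between restarts. ■

### 4.5 Close Tail Distributions

The free symbols may be arbitrarily numerous, so their distribution must be learned. The algorithm cannot tell which symbols are free. The flag rule ensures that it records many free symbols and few others.

Let $\theta$ be the next-symbol distribution of the diffuse state, or any distribution if there is no such state. Let $a^*$ maximise $\theta$. Let $\varphi$ be $\theta$ conditioned on $\Gamma\setminus\{a^*\}$, chosen arbitrarily if $\theta(a^*)=1$. Call a symbol *useful* if it is free and differs from $a^*$. Given the past, and given that the next symbol is useful, that symbol has law $\varphi$.

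From now on $\tilde\varphi$ refers to recorder $a^*$ just before the symbol in question is read.

**Lemma 10** *Let $y$ be a tail generated from $q$, with $Z$ symbols and $S$ segments. For every $i$,*
$$\ln\frac{P_q(y)}{U_i(y)}\le\ln\big(2k(T+1)\big)+\frac{4Z}T+(h+2)S\ln(kT)+\sum_{x\text{ useful}}\ln\frac{\varphi(x)}{\tilde\varphi(x)},$$
*where the sum runs over the useful symbols of $y$.*

**Proof** We bound $U_i(y)$ below by one way of generating $y$. Take $a=a^*$ and $\beta=(\lfloor T\theta(a^*)\rfloor+1)/(T+2)$. Then
$$\theta(a^*)\le(1+2/T)\beta,\qquad1-\theta(a^*)\le(1+2/T)(1-\beta).\tag{4}$$
Use guess mode in the segments and count mode on the free symbols. By the cost of a choice we mean minus the logarithm of its probability.

The initial choices cost $\ln(2k(T+1))$. There are at most $2S$ changes of mode, each costing $\ln T$. Each decision to keep the mode costs $-\ln(1-1/T)\le2/T$.

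Within segments, a right guess costs at most $2/T$. A wrong guess costs $\ln(kT)$, and there are at most $hS$ of them.

Finally, $P_q(y)$ is at most the product of $\theta(x)$ over the free symbols. By (4), a free symbol contributes at most $2/T$ to the log ratio, plus $\ln(\varphi(x)/\tilde\varphi(x))$ if it is useful. ■

**Lemma 11** *Let $R$ be the sum of $\ln(\varphi(x)/\tilde\varphi(x))$ over all useful symbols in one training run. Then*
$$\mathbb ER\le3\Big(4Np+\big(2(h+1)N\,\mathbb ES+1\big)\ln(kT)+k\ln(NT+1)\Big).$$

**Proof** Let $Y_0,\dots,Y_{C-1}$ be the final list of recorder $a^*$. The recordings divide the run into epochs $0,\dots,C$, where epoch $j<C$ ends with $Y_j$. Every epoch starts with the flag down. Throughout epoch $j$, the distribution (1) is a fixed $\tilde\varphi_j$, determined when the epoch starts. Put
$$D_j=D_{KL}(\varphi\|\tilde\varphi_j)\in[0,\ln(kT)],$$
and let $X_j$ be the number of useful symbols in epoch $j$.

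Conditioning symbol by symbol gives $\mathbb ER=\mathbb E\sum_jD_jX_j$. This is legitimate because the terms are bounded and the run has finite expected length.

*Epochs contain few useful symbols.* At any step, the conditional probability of a correctly guessed useful symbol is at most that of a wrong guess. Indeed, the former is zero unless the symbol is free and the guess $g$ differs from $a^*$. In that case it is $\theta(g)\le\theta(a^*)$, and emitting $a^*$ would make the guess wrong.

Sum this inequality over the steps of an epoch, up to and including its first wrong guess. The expected number of useful symbols before that guess is then at most one. The wrongly guessed symbol may itself be useful. After it the flag is up, and at most one more useful symbol occurs in the epoch. Thus $X_j$ has conditional expectation at most $3$ at the start of the epoch, and
$$\mathbb ER\le3\,\mathbb E\sum_{j=0}^CD_j.\tag{5}$$

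*Few recordings come from segments.* Call $j<C$ *clean* if $Y_j$ is free, and let $B$ be the number of other recordings. Between two recordings in one segment there must be a wrong guess. By Lemma 9,
$$\mathbb EB\le(h+1)N\,\mathbb ES .$$
The clean recordings are exactly the useful symbols read while the flag is up, and the past determines the flag. Conditioning symbol by symbol again, we obtain
$$\mathbb E\sum_{j=0}^CD_j\le\mathbb E\sum_{j\text{ clean}}\ln\frac{\varphi(Y_j)}{\tilde\varphi_j(Y_j)}+(\mathbb EB+1)\ln(kT).\tag{6}$$

*The list is predicted well.* The add-one rule $(C_x+1)/(C+k-1)$, applied sequentially, gives the final list the probability
$$\binom{C+k-2}{k-2}^{-1}\frac{\prod_xC_x!}{C!}\ \ge\ (C+1)^{-k}\prod_j\psi(Y_j)$$
for every distribution $\psi$ on $\Gamma\setminus\{a^*\}$. The inequality holds because a multinomial probability is at most one. Take $\psi=(1-1/T)\varphi+1/(T(k-1))$. Using (1),
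$$\begin{aligned}\sum_{j\text{ clean}}\ln\frac1{\tilde\varphi_j(Y_j)}&\le\frac{2C}T+k\ln(C+1)+\sum_{j<C}\ln\frac1{\psi(Y_j)}\\&\le\frac{4C}T+k\ln(C+1)+B\ln(kT)+\sum_{j\text{ clean}}\ln\frac1{\varphi(Y_j)} .\end{aligned}$$
We have $\mathbb EC\le NpT$, so $\mathbb E\ln(C+1)\le\ln(NT+1)$ by Jensen's inequality. Substituting into (6) and then (5) proves the lemma. ■

## 5. Proof that the Divergence is Small

In version (a), every symbol of a tail has probability $1/k$ under $U$. Hence $\Delta(U)\le\bar pT\ln k$. By (3) and Lemma 8,
$$D_{KL}(P\|H)\le\frac{64nk\Lambda}N+\bar pT\ln k=O\!\left(\frac{nkT\Lambda^2}{\mu^2N}\right).\tag{7}$$

In version (b), training string $i+1$ is independent of $U_i$. So $\mathbb E\Delta(U_i)$ is the expectation of $\ln(P_q(y)/U_i(y))$ on the tail $y$ of that string, counted as zero if there is no exit. While $U_i$ reads this tail, its copy of the recorder evolves exactly as the training recorder does. Convexity and Lemma 10 therefore give
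$$\mathbb E\Delta(\bar U)\le p\big(\ln(2k(T+1))+4\big)+(h+2)\ln(kT)\,\mathbb ES+\frac{\mathbb ER}N .$$
Both $h$ and $\ln(kT)$ are $O(\Lambda)$. By Lemmas 9 and 11,
$$\mathbb E\Delta(\bar U)=O\!\left(\frac{\bar p\Lambda^2}\mu+\frac{k\Lambda}N\right)=O\!\left(\frac{nk\Lambda^3}{\mu^3N}\right).$$

By Markov's inequality, with probability at least $1-2^{-r}\ge1-\delta/2$, one of the $r$ runs has $\Delta(\bar U)$ at most twice its expectation. For that run $U\ge\bar U/r$, so $\Delta(U)\le\Delta(\bar U)+p\ln r$. Together with Lemma 8, this gives
$$D_{KL}(P\|H)=O\!\left(\frac{nk\Lambda^3}{\mu^3N}\right).\tag{8}$$

With our choices of $N$, both (7) and (8) are $O\big(\varepsilon(1+\ln c_0)^3/c_0\big)$. They are at most $\varepsilon$ when $c_0$ is large enough.

## 6. Bounding the Probability of an Error

It remains to show that the sample is good with probability at least $1-\delta/2$. We analyse an *ideal run*, in which each full multiset is resolved using the true $\tau$ instead of the test. If (G1) holds in the ideal run, every test gives the ideal answer, and the real run coincides with it.

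### 6.1 Good Multisets

In the ideal run the graph depends only on the heads. Given all the heads, the tails are independent, each with the law $P_q$ of the state where it starts. Each full multiset is therefore an independent sample of size $m_0$ from the state it represents.

We use the Dvoretzky–Kiefer–Wolfowitz inequality with the constant of Massart (1990): the empirical distribution function of $m$ independent, identically distributed real variables is uniformly within $t$ of the true one, except with probability at most $2e^{-2mt^2}$.

Embed the strings in the real line in lexicographic order, and take $t=\mu/10$. Except with probability $2e^{-\Lambda}$, every interval, and in particular every single string, has empirical probability within $\mu/5$ of its true value. There are at most $nk$ multisets, so (G1) fails with probability at most $2nke^{-\Lambda}$.

The strings with a given prefix also form an interval. Version (a) uses distinguishability only in the test. Thus Theorem 4(a) also holds under prefix distinguishability, if the test compares prefix frequencies.

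### 6.2 Exit Probability Errors

Let $I_i$ indicate that the $i$th of the $N$ graph-building strings exits the current graph. Let $p_i$ be its conditional expectation given the past. The graph only grows, so $p_i\ge p$. Each candidate receives at most $m_0$ tails, so $\sum_iI_i\le n(k-1)m_0$.

The conditional expectation of $2^{-I_i}$ is $1-p_i/2\le e^{-p_i/2}$. Hence $\prod_i2^{-I_i}e^{p_i/2}$ has expectation at most one. Except with probability $e^{-\Lambda}$,
$$Np/2\le n(k-1)m_0\ln2+\Lambda\le nkm_0,$$
which is (G2).

We also need every node to be reached reasonably often. Let $f_u$ be the probability that a new string has a head symbol read at $u$ in $G$. For a transition $e$ of the target, define $I_i^e$ and $p_i^e$ as above, counting only exits at $e$. The product $\prod_i2^{I_i^e}\exp(-p_i^e)$ has expectation at most one. So, except with probability $nk\exp(-\Lambda)$, every transition whose multiset fills satisfies
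$$\sum_ip_i^e\ge m_0\ln2-\Lambda\ge m_0/2 .$$
If $u$ was created from $e$, a string that exits an earlier graph at $e$ reaches $u$ in $G$. Thus $p_i^e\le f_u$, and
$$Nf_u\ge m_0/2.\tag{9}$$
For the root, (9) follows from $f_u=1$.

### 6.3 Counts and Dictionary

Fix $G$ satisfying (9). Let $X$ be the number of head symbols of one string that are read at $u$. Given $X>0$, it is geometric by the Markov property, so $\mathbb EX^2\le2w_u^2/f_u$.

Since $X\ge0$, we have $\mathbb Ee^{-tX}\le\exp(-tw_u+t^2\mathbb EX^2/2)$ for $t\ge0$. Take $t=w_u/(2\mathbb EX^2)$. The sum of $N$ independent copies of $X$ is then below $Nw_u/2$ with probability at most
$$\exp\left(-\frac{Nw_u^2}{8\,\mathbb EX^2}\right)\le e^{-Nf_u/16}\le e^{-m_0/32}\le e^{-\Lambda}.$$
As $w_u\le T$, keeping only $NT$ symbols does not affect the bound $c_u\ge Nw_u/2$.

The head symbols read at $u$ may be drawn in order from an infinite independent sequence with law $\gamma(u,\cdot)$. By Bernstein's inequality, a binomial variable with mean $A$ differs from $A$ by more than $\sqrt{2A\Lambda}+\Lambda$ with probability at most $2e^{-\Lambda}$. Take a union bound over nodes, symbols and all initial lengths up to $NT$. The second part of (G3) then fails with probability at most $2nkNTe^{-\Lambda}$.

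By (2), condition (G4) fails with probability at most $ne^{-\Lambda}$. All the failure probabilities in this section sum to at most $8nkNTe^{-\Lambda}\le\delta/2$.

### 6.4 Complexity

Version (a) draws $m_0+2N$ strings and version (b) draws $m_0+(2+r)N$. These are within the stated bounds. The tests, counts, dictionary and recorders take polynomial time.

The model $U$ of version (b) is an average of $rNk(T+1)$ components. In each component, the symbols already read determine the guess and $\tilde\varphi$, so only the mode is hidden. The probability of a string is therefore computed by a forward recursion with two entries. This completes the proof of Theorem 4. ■

## 7. Conclusion

Under LPN, the exponents in $nk\min\{L,1/\mu\}/(\varepsilon\mu^2)$ are exactly those required for efficient learning. Each factor has a meaning. There are about $nk$ transitions, each takes about $1/\mu^2$ strings to identify, and a string that uses an unidentified transition costs about $\min\{L,1/\mu\}$.

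Some questions remain. The hypothesis of version (b) is not a PDFA, and we have not determined the optimal bound for PDFA hypotheses when $L>1/\mu$. The running time of that version is still polynomial in $L$. The lower bound needs three letters and does not determine the logarithmic factors.

## Appendix A.

Here we prove Theorem 5. The target occasionally enters a long loop that emits noisy parity examples, which an accurate hypothesis must learn to predict. Distinguishability forces the loop to reveal something about its state, but it does so only once per string. We mask that single observation with a key. The key is computed in a large part of the automaton, each transition of which is visited too seldom to be identified.

Throughout, $\kappa$ is large and $N$ denotes the learner's sample size. Put
$$d=\kappa^2,\quad\rho=\frac1{4d},\quad M=\min\{L,1/\mu\},\quad K=\left\lfloor\frac{k-2}2\right\rfloor,\quad J=\left\lfloor\frac M{16(\kappa+1)}\right\rfloor,\quad p_0=\frac{1000\varepsilon}J .$$
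Let $g$ be the largest power of two not exceeding $n/(8d^2)$. Then $g\ge2$, $\log_2g\le d$ and $p_0\le1/2$.

### A.1 The Automata

We use a letter $\#$ and $2K$ letters $(c,b)$, where $c\in\{1,\dots,K\}$ is a *colour* and $b$ is a bit. The letters $(1,0)$ and $(1,1)$ also serve as plain bits. The secrets are a vector $t\in\{0,1\}^\kappa$ and bits $\xi_{j,i,c}$, for $1\le j\le g$, $1\le i\le d$ and $1\le c\le K$.

A *working state* consists of a *site* and possibly a hidden value. The sites have distinct binary names, all of the same minimal length. After emitting $\#$, the automaton deterministically emits the name of the current site and then $\zeta$. This uses one *name state* for each binary word still to be emitted, and so at most four times as many states as there are sites. Emitting $\zeta$ or $\#$ from a working state is called *stopping*.

The working states are as follows.

**Start.** With probability $p_0$, emit $0$ and move to the root of the tree. Otherwise emit $\#$.

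**Tree.** The sites are the internal nodes of a complete binary tree with $g$ leaves. Each emits $\zeta$ and $\#$ with probability $\rho/2$ apiece. Otherwise it emits a fair bit and moves to the corresponding child. Leaf $j$ is the first state of chain $j$.

**Chains.** Chain $j$ has sites $(j,i)$ for $1\le i\le d$, with hidden value $v\in\{0,\dots,i-1\}$. The symbols $\zeta$ and $\#$ have probabilities
$$\rho/2+\mu v\qquad\text{and}\qquad\rho/2-\mu v .$$
Otherwise the state emits a uniform letter $(c,b)$, adds $b\,\xi_{j,i,c}$ to $v$, and advances. After position $d$ it enters site $1$ of the loop, with *key* $x=v\bmod2$ and with $y=0$.

**Loop.** There are sites $1,\dots,\kappa+1$, shared by all chains, with hidden value $(x,y)\in\{0,1\}^2$. The symbols $\zeta$ and $\#$ have probabilities
$$\frac4M\big(1+(-1)^x2^{-1-y}\big)\qquad\text{and}\qquad\frac4M\big(1-(-1)^x2^{-1-y}\big).\tag{10}$$
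Otherwise, site $i\le\kappa$ emits a fair bit $b$, replaces $y$ by $y\oplus bt_i$, and advances. Site $\kappa+1$ instead emits a *check bit*, equal to $y$ with probability $3/4$, and returns to site $1$ with $y=0$. The key never changes.

**Lemma 12** *For all values of the secrets, this automaton belongs to $\mathcal C(n,k,L,\mu)$.*

**Proof** There are at most $2gd$ sites. The number of states is at most $g+gd^2+4(\kappa+1)+8gd\le8gd^2\le n$. The expected length from any state is at most $d+M/8+O(\log\kappa)\le L$.

Every working state emits $\#$ with probability at least $\mu$, since $\mu\le\kappa^{-5}$ and $\mu\le1/M$. The string consisting of $\#$, the name of its site and $\zeta$ separates it by $\mu$ from all name states and from all states at other sites.

Two states at the same site have different probabilities of emitting $\zeta$. The difference is at least $\mu$ in a chain, and at least $1/M\ge\mu$ in the loop. Distinct name states generate distinct strings with probability one. ■

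The *skeleton* of a string is its sequence of sites together with the colours it emits in a chain. The total stopping probability depends only on the site, so the law of the skeleton does not depend on the secrets.

Let $E$ be the event that the string enters the loop and emits between $J(\kappa+1)$ and $M$ bits there before stopping. It depends only on the skeleton, and
$$P(E)\ge p_0(1-2d\rho)\Big((1-8/M)^{J(\kappa+1)}-(1-8/M)^M\Big)\ge\frac{p_0}2\Big(\frac12-e^{-8}\Big)\ge\frac{p_0}8.\tag{11}$$

### A.2 Hiding the Secrets

Consider three experiments. Each chooses the secrets uniformly and outputs $N$ sample strings, together with one further *challenge* string drawn conditionally on $E$.

- Experiment 0 uses the automaton above.
- Experiment 1 decides between $\zeta$ and $\#$ by a fair coin whenever a string stops in the loop.
- Experiment 2 also replaces all check bits by fair coins.

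**Lemma 13** *Under LPN, polynomial-size circuits distinguish Experiments 0 and 2 only with advantage $o(1)$.*

**Proof** The total length of the output is polynomial in $\kappa$, except with probability $o(1)$. We first rewrite the way in which stops in the chains are generated, and then give two reductions.

*Stops in the chains.* Put $\eta=\mu d/\rho=4\mu\kappa^4\le4/\kappa$. Suppose a string stops at $(j,i)$ after the chain letters $(c_1,b_1),\dots,(c_{i-1},b_{i-1})$. It then emits $\zeta$ with probability
$$\frac12+\frac\eta d\sum_{l<i}b_l\,\xi_{j,l,c_l}.$$
This expression is affine in the secrets, so the choice can be made as follows. Pick $l$ uniformly from $\{1,\dots,d\}$. If $l<i$ and $b_l=1$, toss a coin with success probability $1/2+\eta\xi_{j,l,c_l}$. Otherwise toss a fair coin.

Give each index $\omega=(j,i,c)$ a *pile* of $B_0=\lfloor1/(8\eta^2)\rfloor$ coins with success probability $1/2+\eta\xi_\omega$, tossed in advance. A sample string uses a given pile at most once, and with probability at most $p_0/(gK)$. The challenge uses no pile. Now
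$$\frac{gKB_0}{6p_0}=\Omega\!\left(\frac n{\kappa^4}\cdot k\cdot\frac1{\mu^2\kappa^8}\cdot\frac M{\kappa\varepsilon}\right)=\Omega\!\left(\frac{nkM}{\varepsilon\mu^2\kappa^{13}}\right),$$
which exceeds $N$ for large $\kappa$. The expected demand on a pile is thus at most $B_0/6$. By the Chernoff bound, the demand exceeds $B_0$ with probability at most $2^{-B_0}$. Since $B_0=\Omega(\kappa^2)$ and there are polynomially many piles, no pile runs out, except with probability $o(1)$.

*Erasing the information in the piles.* Let $\nu_0$ and $\nu_1$ be the laws of a pile for the two values of its secret. Then $D_{KL}(\nu_1\|\nu_0)\le4\eta^2B_0\le1/2$. By Pinsker's inequality their total variation distance is at most $1/2$. Hence there are distributions $\nu,\nu_0',\nu_1'$ with
$$\nu_b=\tfrac12\nu+\tfrac12\nu_b'\qquad(b=0,1).$$

Divide the $d$ chain positions into $\kappa$ consecutive groups of size $\kappa$, and let $z\in\{0,1\}^\kappa$. Independently for each $\omega=(j,i,c)$, draw a fair bit $o_\omega$ and declare $\omega$ *masked* with probability $1/2$.

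- If $\omega$ is masked, draw its pile from $\nu$ and set $\xi_\omega=o_\omega\oplus z_{\lceil i/\kappa\rceil}$.
- Otherwise, draw its pile from $\nu'_{o_\omega}$ and set $\xi_\omega=o_\omega$.

For every $z$ this gives the correct joint law of secrets and piles. The piles are drawn without knowing $z$.

*Experiments 0 and 1.* We are given $N+1$ pairs, which are either LPN examples with secret $z$ or uniformly random. Draw $t$, the skeletons, the masks, the bits $o_\omega$ and the piles. All strings that stop before the loop can now be generated without $z$.

Consider a string that passes through chain $j$ with colours $c_1,\dots,c_d$. Call position $i$ masked if $(j,i,c_i)$ is masked. Except with probability $(N+1)\kappa2^{-\kappa}$, every such string has a masked position in every group. Its key is
$$x=\langle\alpha,z\rangle\oplus\bigoplus_{i=1}^db_i\,o_{j,i,c_i},$$
where $\alpha_l$ is the parity of the bits $b_i$ at the masked positions of group $l$.

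Take $\alpha$ from a fresh input pair, and choose the bits $b_i$ uniformly subject to these $\kappa$ parity constraints. Since $\alpha$ is uniform, the $b_i$ are independent fair bits, as required. Add $\bigoplus_ib_io_{j,i,c_i}$ to the label of the pair. For an LPN example, the result is $x$ flipped with probability $1/4$.

Generate the loop bits using $t$, and compute the value of $y$ at the stop. If $y=1$, flip the result again with probability $1/4$. Stop with $\zeta$ if the final bit is $0$, and with $\#$ otherwise.

For an LPN example, $\zeta$ has conditional probability $\frac12(1+(-1)^x2^{-1-y})$, in agreement with (10). For a uniformly random pair, the stop is decided by an independent fair coin. Up to statistical error $o(1)$, we have produced Experiment 0 or Experiment 1 respectively.

*Experiments 1 and 2.* In these experiments the stops in the loop do not depend on $(x,y)$. Each complete turn of the loop is an LPN example with secret $t$ in Experiment 1, and a uniformly random pair in Experiment 2. An incomplete turn consists of fair bits. The reduction draws $\xi$ itself and inserts a fresh input pair for each complete turn.

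In both reductions, the random choices that do not depend on the input can be fixed by averaging and built into the circuit. Assumption 2 now gives the lemma. ■

### A.3 A Learner Would Distinguish the Experiments

Suppose that, for infinitely many $\kappa$, the algorithm of Theorem 5 succeeds on every target with probability at least $1/2$.

Let $P^\circ$ be the distribution obtained from $P$ by using fair coins for all check bits, and for all choices between $\zeta$ and $\#$ in the chains and the loop. It does not depend on the secrets, it is computable in polynomial time, and $P^\circ(E)=P(E)$.

Run the algorithm on the $N$ sample strings to obtain $H$, enforcing the polynomial time bounds. Say that a string $s$ *passes* if
$$H(s)\ge(21/20)^JP^\circ(s).$$
Draw an independent string $s'$ from $P^\circ(\cdot\mid E)$. Accept if the challenge passes and $s'$ does not.

In Experiment 2, the challenge and $s'$ are independent of each other and of $H$, and they have the same law. Whatever the algorithm returns, we accept with probability at most $1/4$.

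In Experiment 0, condition on the secrets and on a successful hypothesis $H$. On $E$, each check bit contributes a factor $3/2$ or $1/2$ to $P(s)/P^\circ(s)$, independently, with probabilities $3/4$ and $1/4$. The stop contributes a factor of at least $1/2$. There are at least $J$ check bits, and $\frac34\ln\frac32+\frac14\ln\frac12>0.13$. By Hoeffding's inequality, the challenge satisfies
$$P(s)\ge e^{J/10}P^\circ(s)$$
with probability $1-o(1)$. If it satisfies this inequality and does not pass, it belongs to
$$F=\{s:P(s)\ge e^{J/20}H(s)\}.$$

The terms $P(s)\ln(P(s)/H(s))-P(s)+H(s)$ are nonnegative and sum to at most $\varepsilon$. Therefore $(J/20-1)P(F)\le\varepsilon$, and by (11),
$$P(F\mid E)\le\frac{8\varepsilon}{p_0(J/20-1)}\le\frac15 .$$
So the challenge passes with probability at least $4/5-o(1)$. Since $H$ sums to one, $s'$ passes with probability at most $(20/21)^J/P^\circ(E)=o(1)$.

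The algorithm succeeds with probability at least $1/2$, so in Experiment 0 we accept with probability at least $2/5-o(1)$. This exceeds $1/4$ by a constant for infinitely many $\kappa$, contradicting Lemma 13. Theorem 5 follows. ■

## References

B. Balle, J. Castro, and R. Gavaldà. Learning probabilistic automata: A study in state distinguishability. *Theoretical Computer Science*, 473, 2013.

B. Balle, J. Castro, and R. Gavaldà. Adaptively learning probabilistic deterministic automata from data streams. *Machine Learning*, 96, 2014.

R. Baumgartner and S. Verwer. PAC learning PDFA from data streams. arXiv:2604.02244, 2026.

A. Blum, M. Furst, M. Kearns, and R. Lipton. Cryptographic primitives based on hard learning problems. In *CRYPTO*, 1993.

J. Castro and R. Gavaldà. Towards feasible PAC-learning of probabilistic deterministic finite automata. In *ICGI*, 2008.

A. Clark and F. Thollard. PAC-learnability of probabilistic deterministic finite state automata. *Journal of Machine Learning Research*, 5:473–497, 2004.

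S. Decatur, O. Goldreich, and D. Ron. Computational sample complexity. *SIAM Journal on Computing*, 29, 1999.

A. Duc, S. Dziembowski, and S. Faust. Unifying leakage models: From probing attacks to noisy leakage. In *EUROCRYPT*, 2014.

R. Gavaldà, P. Keller, J. Pineau, and D. Precup. PAC-learning of Markov models with hidden state. In *ECML*, 2006.

M. Herbster and M. Warmuth. Tracking the best expert. *Machine Learning*, 32, 1998.

Y. Ishai, A. Sahai, and D. Wagner. Private circuits: Securing hardware against probing attacks. In *CRYPTO*, 2003.

M. Kearns, Y. Mansour, D. Ron, R. Rubinfeld, R. Schapire, and L. Sellie. On the learnability of discrete distributions. In *STOC*, 1994.

N. Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 2, 1988.

P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability*, 18, 1990.

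N. Palmer and P. Goldberg. PAC classification based on PAC estimates of label class distributions. arXiv:cs/0607047, 2006.

N. Palmer and P. Goldberg. PAC-learnability of probabilistic deterministic finite state automata in terms of variation distance. *Theoretical Computer Science*, 387, 2007.

D. Ron, Y. Singer, and N. Tishby. On the learnability and usage of acyclic probabilistic finite automata. *Journal of Computer and System Sciences*, 56, 1998.

Y. Yang and A. Barron. Information-theoretic determination of minimax rates of convergence. *Annals of Statistics*, 27, 1999.

J. Ziv and A. Lempel. A universal algorithm for sequential data compression. *IEEE Transactions on Information Theory*, 23, 1977.
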